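\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A maximum principle for backward martingale transport and
  bounds on Kyle's lambda}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For a Gaussian law, backward martingale transport in a
  pseudo-Euclidean space is solved by a linear subspace whose slope
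  satisfies a Riccati equation. We ask what this equation says about a
  general density $e^{-W}$. When the scalar product has one negative
  eigenvalue, we prove that the slopes of the optimal set lie in every
  compact convex set of spacelike slopes that is invariant under the
  Riccati flows of the Hessians of $W$. For the insider model of
  Rochet and Vila with one stock, we obtain a sharp analogue of
  Caffarelli's contraction theorem: Kyle's lambda is at most $\lambda$
  whenever $W_{uu}\leq\lambda^2W_{vv}$. With several stocks the
  principle fails, even for independent noise and values. The pricing
  function need not be a gradient for two stocks, and the contraction
  theorem is false for three.
\end{abstract}

\begin{description}
\item[Keywords:] martingale optimal transport, Kyle's lambda, Riccati
  equation, maximum principle, contraction theorem.
\item[AMS Subject Classification (2020):] 60G42, 49Q22, 35B50, 91B24.
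\end{description}

\section{Introduction}

Fix a symmetric invertible $d\times d$ matrix $S$ having $m$ positive
eigenvalues and write
\[
  S(x,y):=\ip{x}{Sy},\qquad q(x):=S(x,x).
\]
Given a law $\nu$ on $\R^d$ with finite second moments, a \emph{plan}
is a pair of random variables $(X,Y)$ such that $Y$ has law $\nu$ and
$\E(Y|X)=X$. The backward martingale transport problem is to
\[
  \text{maximize}\quad \tfrac12\E\,S(X,Y)\quad\text{over all plans.}
\]
Kramkov and S\^irbu~\cite{KS24} proved that an optimal $X$ is an
$S$-projection of $Y$ on a Lipschitz surface $G$ of dimension $m$, the
\emph{optimal set}.

In the insider model of Rochet and Vila~\cite{RV94}, extended to $m$
stocks in~\cite{KS23}, $Y=(U,V)$ consists of the noise orders and the
values of the stocks, and $q(u,v)=2\ip uv$. The surface $G$ carries
the graph of the equilibrium pricing function $f$. Its slope
$\nabla f$ is Kyle's lambda~\cite{Kyle85}. For Gaussian $Y$, it is
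shown in~\cite{KS23} that $\nabla f$ is the positive-definite solution
of an algebraic Riccati equation. In terms of the inverse $K$ of the
covariance matrix, this solution is a rest point of the flow
\begin{equation}\label{eq:flow}
  \dot A=K_{uu}+K_{uv}A-AK_{vu}-AK_{vv}A.
\end{equation}
The flow describes the motion of the subspace $\graph A$ under
$\dot y=S^{-1}Ky$, and so it is defined for every $S$.

Suppose now that $\nu$ has a density $e^{-W}$. Every Hessian
$K=\nabla^2W(y)$ defines its own flow. \emph{If a convex set of slopes
  is invariant under all these flows, must it contain the slopes of
  $G$?} A positive answer turns the Gaussian formula into a priori
bounds on nonlinear price impact. Our results are as follows.
\begin{enumerate}[label={\rm(\alph*)}]
\item The answer is positive in every dimension if $S$ has one
  negative eigenvalue (Theorem~\ref{th:max}).
  Corollary~\ref{cor:pinch} deduces a sharp dimension-free bound on
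  the slope of $G$.
\item For one stock, $f$ is $\lambda$-Lipschitz if
  $W_{uu}\leq\lambda^2W_{vv}$, whatever the mixed derivative $W_{uv}$.
  Smoothness is not needed: it suffices that $\lambda U+V$ and
  $\lambda U-V$ be \emph{affiliated} (Theorem~\ref{th:one}).
\item For $m\geq2$ stocks the answer is negative. If $U$ and $V$ are
  independent, then~\eqref{eq:flow} preserves the symmetry of $A$.
  However, $f$ may fail to be a gradient, even for Gaussian $U$ and
  nearly Gaussian $V$ (Theorem~\ref{th:curl}). For three stocks the
  Lipschitz bound fails as well (Theorem~\ref{th:three}).
\end{enumerate}

Item (b) is a counterpart of the contraction theorem of
Caffarelli~\cite{Caf00} for Brenier maps. In the continuous-time Kyle
model the terminal price \emph{is} a Brenier map, by Back, Cocquemas,
Ekren, and Lioui~\cite{BCEL}, and Caffarelli's theorem applies
directly; see Bose and Ekren~\cite{BE}. Item (c) shows that the model
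of Rochet and Vila lacks this structure. The symmetry of cross-impact
for independent Gaussian data, found in~\cite{KS23} and, for Kyle's
one-period model, in~\cite{GMBB}, is therefore not a consequence of
independence. The results of~\cite{RV94,KX22,KS24,KS23} and of Malamud
and Schrimpf~\cite{MS} give the monotonicity of $G$. We know of no
earlier bounds on its slope beyond monotonicity, apart from explicitly
solvable cases.

The proof of (a) starts from Theorem~\ref{th:steep}: the signed
Lorentzian distance to $G$ has the least $L^2(\nu)$-norm among
\emph{steep} functions. The term comes from Lorentzian
geometry~\cite{MuS}, and a related two-point description of the planar
dual problem is in Kramkov and Xu~\cite[Section~3]{KX22}. We then drop
the constraints associated with slopes outside the invariant set and
prove that the minimizer still satisfies them. The estimate used for
this is modeled on the five gradients inequality of~\cite{DMSV}. The
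formulation through invariant convex sets follows the maximum
principles of Weinberger~\cite{Wei75} and Hamilton~\cite{Ham86}.

\subsection*{Notations}

We write $\ip xy$ and $|x|$ for the Euclidean scalar product and norm,
and $\|w\|$ for the norm in $L^2(\nu)$. The derivative $\partial_nw$
along a vector $n$ is taken in the sense of distributions. The space
$H^1(\nu)$ consists of $w\in H^1_{\rm loc}$ with
$w,|\nabla w|\in L^2(\nu)$. The support function of a compact convex
set $C$ is $h_C(\xi):=\max_{a\in C}\ip\xi a$. All laws $\nu$ have
finite second moments. The probability space is enlarged whenever
randomization is needed.

\section{Dual problem and steep functions}

A set $G\subset\R^d$ is $S$-\emph{monotone} if $q(x-x')\geq0$ for
$x,x'\in G$. For a maximal $S$-monotone set $G$, put
\[
  \psi_G(y):=\sup_{x\in G}\bigl(S(x,y)-\tfrac12q(x)\bigr),\qquad
  P_G(y):=\argmin_{x\in G}q(y-x).
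\]
We use the following facts from~\cite{KS24} (Theorems~2.5, 3.5,
and~A.2, Lemma~2.8, and Example~2.4).
\begin{enumerate}[label={\rm(F\arabic*)}]
\item\label{F1} The function $\psi_G$ is convex, and $\psi_G\geq q/2$
  with equality exactly on $G$. We have
  $\max\frac12\E\,S(X,Y)=\min_G\int\psi_G\,d\nu$. A plan and a set $G$
  are both optimal if and only if $x\in P_G(y)$ for all $(x,y)$ in the
  support of the plan.
\item\label{F2} If $\supp\nu=\R^d$, then the optimal set is unique.
\item\label{F3} If $\nu$ ranges over a compact set in the Wasserstein
  metric $\mathcal W_2$, then the laws of the corresponding plans form
  a $\mathcal W_2$-compact set.
\item\label{F4} If $q(s,t)=|s|^2-|t|^2$, then the maximal $S$-monotone
  sets are the graphs of $1$-Lipschitz functions $t=g(s)$ on $\R^m$.
\end{enumerate}

In this section and the next one, $S$ has one negative eigenvalue. We
choose coordinates such that
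\[
  y=(s,t)\in\R^m\times\R,\qquad q(y)=|s|^2-t^2.
\]
A hyperplane with a \emph{spacelike} slope $a\in\R^m$, $|a|<1$, has
the unit $S$-normal
\[
  n(a):=\frac{(a,1)}{\sqrt{1-|a|^2}}.
\]
Let $\cH$ be the set of these vectors. For $n,n'\in\cH$ we have
$q(n)=-1$ and $-S(n,n')\geq1$. A locally integrable function $w$ is
\emph{steep} if
\[
  \partial_nw\geq1,\quad n\in\cH.
\]
For continuous $w$ this means that
\begin{equation}\label{eq:steep}
  w(y+ln)\geq w(y)+l,\quad y\in\R^d,\ l>0,\ n\in\cH.
\end{equation}

\begin{Theorem}\label{th:steep}
  Let $\nu$ have a continuous strictly positive density and let
  $G=\graph g$ be the optimal set. Then
  \[
    w_G(y):=\operatorname{sign}(t-g(s))\sqrt{2\psi_G(y)-q(y)}
  \]
  is continuous and is the unique steep function of least norm in
  $L^2(\nu)$. It is an $L^2(\nu)$-limit of Lipschitz steep functions.
\end{Theorem}

\begin{proof}
  The convex function $\psi_G$ is finite almost everywhere, hence
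  finite and continuous. As $w_G$ vanishes exactly on $G$, it is
  continuous. Note that
  \[
    w_G(y)^2=\sup_{x\in G}\bigl(-q(y-x)\bigr).
  \]
  The function $t-g(s)$ strictly increases along every vector of
  $\cH$. Thus, for $y$ on or above $G$, $w_G(y)$ is the supremum of
  those $l'\geq0$ for which $y=x+l'n'$ with $x\in G$ and $n'\in\cH$.
  Since $-q(l'n'+ln)\geq(l'+l)^2$, we get~\eqref{eq:steep} for such
  $y$. The case where $y+ln$ is on or below $G$ is symmetric. In the
  remaining case we split the segment $[y,y+ln]$ where it crosses $G$.
  Hence, $w_G$ is steep.

  Let $w\in L^2(\nu)$ be steep. Its mollifications
  satisfy~\eqref{eq:steep}. Therefore, any two Lebesgue points of $w$
  satisfy
  \[
    -q(y-y')\leq(w(y)-w(y'))^2.
  \]
  Take an optimal plan $(X,Y)$ and a conditionally independent copy
  $Y'$ of $Y$ given $X$. By~\ref{F1},
  \[
    \|w_G\|^2=-\E\,q(Y-X)=-\tfrac12\E\,q(Y-Y')
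    \leq\tfrac12\E(w(Y)-w(Y'))^2\leq\|w\|^2.
  \]
  The minimizer is unique because the steep functions form a convex
  set.

  Property~\eqref{eq:steep} holds for the function $t$ and is
  preserved by translations, addition of constants, and real-valued
  infima and suprema. Let $b$ be the truncation of $w_G-t$ to
  $[-M,M]$. Then $t+b$ is steep, and so is the Lipschitz function
  $t+\inf_z(b(y+z)+L|z|)$. It converges to $w_G$ in $L^2(\nu)$ as
  $L\to\infty$ and then $M\to\infty$.
\end{proof}

\section{Maximum principle for optimal sets}

For a symmetric $d\times d$ matrix $K$, the Riccati flow on the slopes
$a\in\R^m$ is $\dot a=-\cR_K(a)$, where
\[
  \cR_K(a):=K_{ss}a+K_{st}+(\ip{K_{st}}a+K_{tt})\,a.
\]
Equivalently, for $\xi\in\R^m$,
\begin{equation}\label{eq:ric}
  \ip\xi{\cR_K(a)}=\bigl\langle(\xi,\ip\xi a),K(a,1)\bigr\rangle.
\end{equation}

\begin{Theorem}\label{th:max}
  Let $\nu=e^{-W}dy$, where $W\in C^2(\R^{m+1})$ has a bounded Hessian
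  $K=K(y)$, and let $G=\graph g$ be the optimal set. Let $C$ be a
  nonempty compact convex subset of the open unit ball of $\R^m$ such
  that, for all $y$,
  \begin{equation}\label{eq:inv}
    \ip\xi{\cR_{K(y)}(a)}\geq0\quad\text{whenever $a\in C$ and
      $\ip\xi a=h_C(\xi)$.}
  \end{equation}
  Then $g(s+\xi)-g(s)\leq h_C(\xi)$ for all $s,\xi\in\R^m$. In other
  words, $\nabla g\in C$ almost everywhere.
\end{Theorem}

Condition~\eqref{eq:inv} says that none of the flows leaves $C$. The
function $W$ need not be convex. If $K$ is constant and $\cR_K(a)=0$,
then $C=\{a\}$ gives the linear solution of the Gaussian problem.

\begin{Corollary}\label{cor:pinch}
  If $0<\alpha I\leq\nabla^2W\leq\beta I$, then $g$ is Lipschitz with
  constant
  \[
    r=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
  \]
  For every $m\geq1$, this constant is attained by a Gaussian law.
\end{Corollary}

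\begin{proof}
  Take $C=\{|a|\leq r\}$. For $|\xi|=1$, put $z=(\xi,r)$ and
  $n=(r\xi,1)$. Write
  $K=\frac{\beta+\alpha}2I+\frac{\beta-\alpha}2O$, where $O$ has norm
  at most $1$. Then
  \[
    \ip z{Kn}\geq(\beta+\alpha)r-\tfrac12(\beta-\alpha)(1+r^2)=0,
  \]
  which is~\eqref{eq:inv}. If $O$ is the reflection exchanging $n$ and
  $-z$, then $\cR_K(r\xi)=0$. For the Gaussian law with this $K$,
  Theorem~\ref{th:max} gives $\nabla g=r\xi$.
\end{proof}

We derive Theorem~\ref{th:max} from a lemma that will be used again in
Section~\ref{sec:one}.

\begin{Lemma}\label{lem:relax}
  Let $\nu$ be as in Theorem~\ref{th:max}. For nonempty compact sets
  $\cN\subset\cH$ and $\cZ\subset\R^d$, put
  \[
    T(p):=\min_{n\in\cN}\ip pn,\qquad\theta(p):=\min_{z\in\cZ}\ip pz.
  \]
  Assume that, for all $p,y\in\R^d$, $n\in\cN$, and $z\in\cZ$,
  \begin{equation}\label{eq:comp}
    \ip pn=T(p)>0>\theta(p)=\ip pz\quad\Longrightarrow\quad
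    \ip z{K(y)n}\geq0.
  \end{equation}
  Then there is $w\in L^2(\nu)$ such that $\|w\|\leq\|w_G\|$,
  $\partial_nw\geq1$ for $n\in\cN$, and $\partial_zw\geq0$ for
  $z\in\cZ$.
\end{Lemma}

\begin{proof}
  For $k\geq1$ and $\eta,\epsilon>0$, define the convex Lipschitz
  functions
  \[
    F:=k(1-T)^+,\qquad\Theta:=(-\theta-\epsilon)^+.
  \]
  Let $w=w_{k,\eta}$ attain
  \[
    J(k,\eta):=\min_{w\in H^1(\nu)}\int\bigl(\tfrac12w^2
    +\tfrac\eta2|\nabla w|^2+F(\nabla w)\bigr)d\nu.
  \]
  Below, $c$ depends only on $\cN$, $\cZ$, and the bound on $K$.

  We claim that
  \begin{equation}\label{eq:sub}
    -\ip{b}{K(y)a}\leq cF(p),\quad a\in\partial F(p),\
    b\in\partial\Theta(p).
  \end{equation}
  The vector $-a/k$ is a convex combination of $0$ and of minimizers
  for $T(p)$. The vector $-b$ is a convex combination of $0$ and of
  minimizers for $\theta(p)$, and $b=0$ unless $\theta(p)<0$. If
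  $T(p)>0$, the left side of~\eqref{eq:sub} is nonpositive
  by~\eqref{eq:comp}. If $T(p)\leq0$, it is at most $ck\leq cF(p)$.

  Let $F_j$ and $\Theta_j$ be mollifications converging uniformly to
  $F$ and $\Theta$, and let $w_j$ be the minimizer for $F_j$. By
  strong convexity, $w_j\to w$ in $H^1(\nu)$. Along a subsequence,
  $\nabla w_j\to\nabla w$ almost everywhere. The sequences
  $\nabla F_j(\nabla w_j)$ and $\nabla\Theta_j(\nabla w_j)$ are
  uniformly bounded, and their limit points belong to
  $\partial F(\nabla w)$ and $\partial\Theta(\nabla w)$. We apply
  Lemma~\ref{lem:five} to $F_j$ and $\Theta_j$, pass to the limit
  using Fatou's lemma and~\eqref{eq:sub}, and let $\epsilon\to0$. This
  gives
  \begin{equation}\label{eq:key}
    \int\theta(\nabla w)^-d\nu
    \leq c\int\bigl(\eta|\nabla w|+F(\nabla w)\bigr)d\nu.
  \end{equation}

  The penalty vanishes on Lipschitz steep functions. Hence,
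  $J(k,\eta)$ is bounded in $k$, and Theorem~\ref{th:steep} yields
  \[
    \limsup_{\eta\to0}\,\sup_kJ(k,\eta)\leq\tfrac12\|w_G\|^2.
  \]
  Moreover, $J$ increases in $k$, and
  $J(k,\eta)-J(k/2,\eta)\geq\frac12\int F(\nabla w)d\nu$. We can thus
  choose $k=k(\eta)$ such that $\int F(\nabla w)d\nu\leq\eta$. We also
  have $\eta\int|\nabla w|d\nu\leq\sqrt{2\eta J(k,\eta)}$.
  By~\eqref{eq:key}, both $(1-T(\nabla w))^+$ and $\theta(\nabla w)^-$
  tend to $0$ in $L^1(\nu)$ as $\eta\to0$. Any weak limit point of
  $w_{k(\eta),\eta}$ in $L^2(\nu)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:max}]
  We take
  \[
    \cN:=\{n(a):a\in C\},\qquad\cZ:=\{z\in\graph h_C:q(z)=1\}.
  \]
  The Lipschitz constant of $h_C$ is less than $1$. Therefore, $\cZ$
  is compact and $q(z-z')\geq0$ for $z,z'\in\cZ$. Together with the
  definition of $h_C$, this gives
  \begin{equation}\label{eq:signs}
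    S(z,z')\leq1,\qquad S(z,n)\leq0,\qquad z,z'\in\cZ,\ n\in\cN.
  \end{equation}

  Let $p=(p_s,p_t)$ be such that $T=T(p)>0$, and let $n=n(a)$ be a
  minimizer. The function
  $a'\mapsto\ip{p_s}{a'}+p_t-T\sqrt{1-|a'|^2}$ is nonnegative on $C$
  and vanishes at $a$. Denote by $-\xi$ its gradient at $a$. Then
  $\ip\xi a=h_C(\xi)$, $p_s=-Tn_s-\xi$, and $p_t=Tn_t+\ip\xi a$. Thus,
  \[
    p=-S(Tn+z_0),\qquad z_0:=(\xi,h_C(\xi)),\qquad S(z_0,n)=0.
  \]
  By~\eqref{eq:signs},
  \[
    \ip pz=-TS(n,z)-S(z_0,z)\geq-\sqrt{q(z_0)},\quad z\in\cZ.
  \]
  If $z_0\ne0$, then equality holds at $z=z_0/\sqrt{q(z_0)}$. Hence,
  $\theta(p)<0$ if and only if $z_0\neq0$, and in this case every
  minimizer $z$ satisfies $S(n,z)=0$. Such $z$ has the form
  $(\xi',\ip{\xi'}a)$ with $\ip{\xi'}a=h_C(\xi')$.
  Now~\eqref{eq:comp} follows from~\eqref{eq:ric} and~\eqref{eq:inv}.

  Let $w$ be given by Lemma~\ref{lem:relax}. The gradient $p$ of any
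  mollification of $w$ satisfies $T(p)\geq1$ and $\theta(p)\geq0$.
  Then $z_0=0$, and so $\ip p{n'}=-TS(n,n')\geq1$ for \emph{all}
  $n'\in\cH$. Thus, $w$ is steep, and $w=w_G$ by
  Theorem~\ref{th:steep}. It follows that $w_G$ is nondecreasing along
  every vector $(\xi,h_C(\xi))$. As $w_G(s,g(s))=0$, the point
  $(s+\xi,g(s)+h_C(\xi))$ lies on or above $G$.
\end{proof}

\section{Equilibrium with one stock}\label{sec:one}

Let $U$ and $V$ be $m$-dimensional, let $\nu$ be the law of $Y=(U,V)$,
and let $q(u,v)=2\ip uv$. As in~\cite{KS23}, an \emph{equilibrium}
consists of a square-integrable $Y$-measurable total order $R$ and a
Borel pricing function $f:\R^m\to\R^m$ such that
\[
  f(R)=\E(V|R),\qquad
  \ip{R-U}{V-f(R)}=\max_{r\in\R^m}\ip{r-U}{V-f(r)}.
\]
For $\nu$ with a density, the following is proved
in~\cite[Sections~4 and~6]{KS23}.
\begin{enumerate}[label={\rm(E\arabic*)}]
\item\label{E1} If an optimal set $G$ projects onto the whole
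  $u$-space, then there is an equilibrium with $\graph f\subset G$.
  Every optimal set has this property if the law of $U$ has full
  support.
\item\label{E2} If $\supp\nu=\R^{2m}$, then, for every equilibrium,
  the optimal set is the only maximal monotone set containing
  $\graph f$.
\end{enumerate}

In this section, $m=1$ and the flow~\eqref{eq:flow} reduces to
$\dot A=W_{uu}-W_{vv}A^2$. Two random variables are \emph{affiliated}
if they have a joint density $\rho$ such that
\[
  \rho(x\vee x')\rho(x\wedge x')\geq\rho(x)\rho(x'),\quad
  x,x'\in\R^2,
\]
where $\vee$ and $\wedge$ act coordinatewise. For positive $C^2$
densities, this means that $\partial_1\partial_2\log\rho\geq0$.

\begin{Theorem}\label{th:one}
  Let $m=1$ and $\lambda>0$.
  \begin{enumerate}[label={\rm(\alph*)}]
  \item If $\lambda U+V$ and $\lambda U-V$ are affiliated, then there
    is an equilibrium such that
    \[
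      0\leq f(r')-f(r)\leq\lambda(r'-r),\quad r<r'.
    \]
    If $\supp\nu=\R^2$, all equilibria have this pricing function.
  \item If $\lambda U+V$ and $V-\lambda U$ are affiliated and
    $\supp\nu=\R^2$, then every equilibrium satisfies
    $f(r')-f(r)\geq\lambda(r'-r)$ for $r<r'$.
  \end{enumerate}
\end{Theorem}

\begin{proof}
  In the coordinates
  \[
    s=\frac{v+\lambda u}{\sqrt{2\lambda}},\qquad
    t=\frac{v-\lambda u}{\sqrt{2\lambda}},
  \]
  we have $q=s^2-t^2$. Under the assumption of (a), we shall find an
  optimal set $\graph g$ with nonincreasing $g$. In the coordinates
  $(u,v)$, this set is the graph of a nondecreasing
  $\lambda$-Lipschitz function on $\R$, so (a) follows from~\ref{E1}
  and~\ref{E2}. The reflection $t\mapsto-t$ preserves $q$. Under the
  assumption of (b), it yields a nondecreasing $g$, and~\ref{E2}
  gives (b).

  Assume first that $\nu$ is as in Theorem~\ref{th:max}. Affiliation
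  then means that $K_{st}\geq0$. For $r\in(0,1)$, take
  $\cN=\{n(a):-r\leq a\leq0\}$ and $\cZ=\{(1,0)\}$. If
  $T(p)>0>\theta(p)$, then $p_t>0>p_s$, and the only minimizer for
  $T(p)$ is $n(0)=(0,1)$. Hence,~\eqref{eq:comp} holds. Let $w$ be a
  weak limit point, as $r\to1$, of the functions given by
  Lemma~\ref{lem:relax}. Then $\|w\|\leq\|w_G\|$, $\partial_sw\geq0$,
  and $\partial_{n(a)}w\geq1$ for $a\leq0$. For $a>0$, the last
  inequality follows from $\partial_sw\geq0$ and $\partial_tw\geq1$.
  Thus, $w=w_G$, and $\partial_sw_G\geq0$ shows that $g$ is
  nonincreasing.

  In general, condition $\nu$ on the square $\{|s|,|t|\leq j\}$ and
  convolve with the Gaussian law of covariance $I/j$. The resulting
  laws $\nu_j$ converge to $\nu$ in $\mathcal W_2$, and their
  log-densities have bounded Hessians. They inherit affiliation, since
  the defining inequality is preserved by products and by integrating
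  out variables~\cite{KR80}. Thus, their optimal functions $g_j$ are
  nonincreasing. By~\ref{F3}, their optimal plans converge along a
  subsequence to a plan for $\nu$. Tightness implies that $g_j(0)$ is
  bounded, so we can assume that $g_j\to g$ locally uniformly. The
  relation $x\in P_{\graph g_j}(y)$ on the supports passes to the
  limit. By~\ref{F1}, $\graph g$ is optimal for $\nu$.
\end{proof}

\begin{Corollary}\label{cor:caf}
  Let $m=1$.
  \begin{enumerate}[label={\rm(\alph*)}]
  \item If $\nu=e^{-W}dy$, where $W\in C^2(\R^2)$ and
    $W_{uu},W_{vv}>0$, then every equilibrium satisfies
    \[
      \inf\sqrt{\frac{W_{uu}}{W_{vv}}}\leq\frac{f(r')-f(r)}{r'-r}
      \leq\sup\sqrt{\frac{W_{uu}}{W_{vv}}},\quad r\neq r'.
    \]
  \item Let $U$ and $V$ be independent with densities $\rho_U$ and
    $\rho_V$. If $\log\rho_U(u)+u^2/(2\sigma_u^2)$ is convex and
    $\log\rho_V(v)+v^2/(2\sigma_v^2)$ is concave, then there is an
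    equilibrium whose pricing function is Lipschitz with constant
    $\sigma_v/\sigma_u$.
  \end{enumerate}
\end{Corollary}

\begin{proof}
  Put $x_1=\lambda u+v$ and $x_2=\lambda u-v$. For (a), observe that
  $-4\partial_1\partial_2W=W_{vv}-W_{uu}/\lambda^2$. For (b), take
  $\lambda=\sigma_v/\sigma_u$. The joint density is the product of a
  log-convex function of $x_1+x_2$, a log-concave function of
  $x_1-x_2$, and $\exp(-|x|^2/(4\sigma_v^2))$. Each factor satisfies
  the affiliation inequality.
\end{proof}

For Gaussian laws, both bounds in (a) are equalities. In (b), $V$ may
be bounded, and $U$ may be the sum of a Gaussian variable with
variance $\sigma_u^2$ and of any independent square-integrable order
flow.

\section{Equilibrium with several stocks}

For independent $U$ and $V$, the flow~\eqref{eq:flow} is
$\dot A=K_{uu}-AK_{vv}A$. If $K_{uu}=I$ and $I/4\leq K_{vv}\leq4I$, it
preserves the compact convex set $\{A=A^T,\ I/2\leq A\leq2I\}$. A
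Lipschitz map whose Jacobian lies in this set is the gradient of a
convex function. The next result therefore rules out an analogue of
Theorem~\ref{th:max} for every $m\geq2$.

\begin{Theorem}\label{th:curl}
  Let $m\geq2$, let $U$ be standard Gaussian, and let $V$ be
  independent of $U$ with density proportional to
  \[
    \exp\bigl(-\tfrac12|v|^2+\epsilon\cos(\sqrt2v_1)
    +\epsilon\cos(v_1+v_2)\bigr).
  \]
  For all sufficiently small $\epsilon>0$, no equilibrium pricing
  function is a selection of the subdifferential of a convex function.
\end{Theorem}

The Lipschitz bound of Corollary~\ref{cor:caf}(b) does not extend
either.

\begin{Theorem}\label{th:three}
  For $m=3$, there are independent $U$ and $V$ with the following
  properties.
  \begin{enumerate}[label={\rm(\alph*)}]
  \item $U$ is the sum of a standard Gaussian vector and an
    independent bounded vector.
  \item $V$ has a density $\rho_V$ such that $\log\rho_V(v)+|v|^2/2$
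    is concave.
  \item No equilibrium pricing function is $1$-Lipschitz.
  \end{enumerate}
\end{Theorem}

In both theorems, equilibria exist by~\ref{E1}. We do not know whether
Theorem~\ref{th:three} has an analogue for $m=2$.

We begin with Theorem~\ref{th:curl}. Let $\gamma$ be the standard
Gaussian law on $\R^m$. In the coordinates $s=(v+u)/\sqrt2$ and
$t=(v-u)/\sqrt2$, we have $q=|s|^2-|t|^2$. The density of $\nu$ with
respect to $\gamma\otimes\gamma$ is proportional to
$e^{\epsilon k(s+t)}$, where
\[
  k(x):=\cos\ip ax+\cos\ip bx,\qquad a=e_1,\quad b=(e_1+e_2)/\sqrt2.
\]
Let $\graph g^\epsilon$ be the optimal set.

\begin{Lemma}\label{lem:exp}
  There are bounded smooth vector fields $g_1$ and $g_2$ on $\R^m$
  such that $g_1$ is a gradient, $g_2$ is not, and
  \[
    g^\epsilon=\epsilon g_1+\epsilon^2g_2+O(\epsilon^3)
    \quad\text{in }L^2(\gamma).
  \]
\end{Lemma}

\begin{proof}
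  Let $\cL:=\Delta-\ip x\nabla-1$ act componentwise, and let $N$ have
  law $\gamma$. If $\phi$ and all its derivatives are bounded, then
  the Ornstein--Uhlenbeck resolvent
  \[
    g(x)=\int_0^\infty e^{-\tau}\,
    \E\,\phi\bigl(e^{-\tau}x+\sqrt{1-e^{-2\tau}}N\bigr)d\tau
  \]
  solves $\cL g=-\phi$. All derivatives of $g$ are bounded, and, by
  the equation, so is $\ip x\nabla g$. We shall choose $g_1$ and $g_2$
  of this form. Put $\tilde g:=\epsilon g_1+\epsilon^2g_2$ and
  $\tilde G:=\graph\tilde g$, and let $\epsilon$ be small.

  \emph{Step 1: normal coordinates.} If $|t|\leq2\epsilon^{-1/2}$,
  then the Hessian of
  \begin{equation}\label{eq:obj}
    x\mapsto|s-x|^2-|t-\tilde g(x)|^2
  \end{equation}
  is at least $I$. The first-order condition shows that the map
  \[
    (x,n)\mapsto\bigl(x+D\tilde g(x)^Tn,\ \tilde g(x)+n\bigr),
    \quad|n|<\epsilon^{-1/2},
  \]
  is injective, that $\tilde X:=(x,\tilde g(x))$ is the projection on
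  $\tilde G$ of the image of $(x,n)$, and that the range contains
  $\{|t|<\epsilon^{-1/2}/2\}$. Let $B$ be the event that $Y$ is
  outside the range. Its probability is exponentially small in
  $1/\epsilon$.

  On $B^c$, we regard $x$, $n$, and $\tilde X$ as functions of $Y$.
  The density of $(x,n)$ with respect to $\gamma\otimes\gamma$ is
  $(1+O(\epsilon))e^\Psi$, where the first factor is constant and
  \begin{align*}
    \Psi={}&-\ip n{\ip x\nabla\tilde g+\tilde g}
             -\tfrac12|D\tilde g^Tn|^2-\tfrac12|\tilde g|^2
             +\epsilon k(x+n+\tilde g+D\tilde g^Tn)\\
           &+\log\det\Bigl(I+\sum_in_i\nabla^2\tilde g^i
             -D\tilde g^TD\tilde g\Bigr).
  \end{align*}
  Uniformly in $x$ and $|n|<\epsilon^{-1/2}$, we have
  $\Psi=O(\sqrt\epsilon)$ and
  \[
    e^\Psi=1+\epsilon\Psi_1+\epsilon^2(\Psi_2+\tfrac12\Psi_1^2)
    +O(\epsilon^3(1+|n|)^3),
  \]
  where
  \begin{align*}
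    \Psi_1&=\ip n{\cL g_1}+k(x+n),\\
    \Psi_2&=\ip n{\cL g_2}+\ip{\nabla k(x+n)}{g_1+Dg_1^Tn}
            +(\text{terms even in }n).
  \end{align*}

  \emph{Step 2: choice of $g_1$ and $g_2$.} We choose them so that
  \begin{equation}\label{eq:orders}
    \int n\Psi_1\,\gamma(dn)=0,\qquad
    \int n(\Psi_2+\tfrac12\Psi_1^2)\,\gamma(dn)=0.
  \end{equation}
  Put $\bar k(x):=\E\,k(x+N)=e^{-1/2}k(x)$. The first equation is
  $\cL g_1=-\nabla\bar k$. Writing $\sigma=\ip ax$ and $\tau=\ip bx$,
  we get the gradient field $g_1=j(\sigma)a+j(\tau)b$, where
  \begin{equation}\label{eq:j}
    j''(\sigma)-\sigma j'(\sigma)-j(\sigma)=e^{-1/2}\sin\sigma.
  \end{equation}
  By Gaussian integration by parts and the symmetry of $Dg_1$, the
  second equation in~\eqref{eq:orders} is
  \[
    -\cL g_2=\nabla\Bigl(\ip{\nabla\bar k}{g_1}
    +\tfrac12\E\,k(x+N)^2-\tfrac12\bar k^2
    -\tfrac12|\nabla\bar k|^2\Bigr)+Z,
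  \]
  where $Z_i=\tr(\nabla^2\partial_i\bar k\,Dg_1)$. As
  $\ip ab^2=1/2$,
  \[
    e^{1/2}Z=\bigl(j'(\sigma)+\tfrac12j'(\tau)\bigr)\sin\sigma\;a
    +\bigl(j'(\tau)+\tfrac12j'(\sigma)\bigr)\sin\tau\;b.
  \]
  The operator $\cL$ maps gradients to gradients. If $g_2$ were a
  gradient, then so would be $Z$. This would give
  $j''(\tau)\sin\sigma=j''(\sigma)\sin\tau$, that is, $j''=c\sin$ for
  a constant $c$. Differentiating~\eqref{eq:j} twice, we would get
  $c(4\sin\sigma+\sigma\cos\sigma)=e^{-1/2}\sin\sigma$, which is
  impossible.

  \emph{Step 3: comparison with the optimal set.} Let $X'$ be the
  conditional expectation of $Y$ given $B$ and $x1_{B^c}$.
  By~\eqref{eq:orders}, $|X'-\tilde X|=O(\epsilon^3)$ on $B^c$. On
  this event, the conditional expectation of $\psi_{\tilde G}(Y)$
  equals
  \[
    S(\tilde X,X')-\tfrac12q(\tilde X)
    =\tfrac12q(X')-\tfrac12q(X'-\tilde X).
  \]
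  The event $B$ contributes $O(\epsilon^6)$ to the expectations of
  $\psi_{\tilde G}(Y)$ and $q(X')$, because
  $|\psi_{\tilde G}(y)|\leq c(1+|y|^2)$. Let $(X,Y)$ be an optimal
  plan, where $X=(\xi,g^\epsilon(\xi))$. As $(X',Y)$ is also a plan,
  \[
    \E\,\psi_{\tilde G}(Y)\leq\tfrac12\E\,q(X)+O(\epsilon^6).
  \]
  Put $\hat X:=(\xi,\tilde g(\xi))$ and
  $\Lambda:=\psi_{\tilde G}(Y)-S(\hat X,Y)+\frac12q(\hat X)\geq0$. By
  the strong convexity of~\eqref{eq:obj}, $\Lambda\geq|\xi-x|^2/4$ on
  $B^c$. The martingale property gives
  \[
    \E\Lambda+\tfrac12\E|g^\epsilon(\xi)-\tilde g(\xi)|^2
    =\E\,\psi_{\tilde G}(Y)-\tfrac12\E\,q(X)\leq O(\epsilon^6).
  \]
  Since $g^\epsilon-\tilde g$ is $2$-Lipschitz, it follows that
  $\E(|g^\epsilon(x)-\tilde g(x)|^21_{B^c})=O(\epsilon^6)$. On $B^c$,
  the law of $x$ dominates $\gamma/2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curl}]
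  Suppose that $\graph f\subset\graph\partial\varphi$ for a convex
  function $\varphi$. By~\ref{E2}, $\graph\partial\varphi$ is the
  optimal set. Therefore,
  \[
    g^\epsilon(s)=s-\sqrt2\,(I+\partial\varphi)^{-1}(\sqrt2s).
  \]
  This is a gradient, since the proximal map
  $(I+\partial\varphi)^{-1}$ is one. If this happened along a sequence
  $\epsilon\to0$, then the limit $g_2$ of
  $(g^\epsilon-\epsilon g_1)/\epsilon^2$ would have zero curl,
  contrary to Lemma~\ref{lem:exp}.
\end{proof}

For Theorem~\ref{th:three}, we let two of the stocks dominate the
third, as in the passage from Brenier's map to Knothe's
in~\cite{CGS}. Given their order flow, the value of the remaining
stock is more dispersed than the curvature bound suggests. The
dominating stocks are copies of the following market.

\begin{Lemma}\label{lem:two}
  Let $m=1$, let $U=\pm1$ with equal probabilities, and let $V$ be an
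  independent standard Gaussian variable. There are a Borel function
  $\varrho$ and numbers $v_1<v_{-1}$ such that every optimal plan
  $X=(M,P)$ satisfies $M=\varrho(U,V)$. Moreover, the events
  $\{|M|\leq\epsilon\}$, $\epsilon>0$, have positive probabilities,
  and on them $|V-v_U|\to0$ uniformly as $\epsilon\to0$.
\end{Lemma}

\begin{proof}
  Fix an optimal set $G$ and write $\psi=\psi_G$. The convex functions
  $\psi(\pm1,\cdot)$ are finite. By~\ref{F1},
  $M=\partial_v\psi(U,V)=:\varrho(U,V)$ almost surely. For $u=\pm1$,
  put
  \[
    c_u(r):=\sup_v\bigl(rv-\psi(u,v)\bigr),\qquad
    h(r):=(1+r)c_1(r)+(1-r)c_{-1}(r).
  \]
  As $\psi$ is convex and $\psi(u,v)\geq uv$, we have $h\leq0$ on
  $(-1,1)$. In particular, the convex functions $c_u$ are finite
  there. We also have $V\in\partial c_U(M)$, $c_U(M)=(M-U)P$, and
  $\PP(U=u|X)=(1+uM)/2$. Hence, $h=0$ on $(-1,1)\cap\supp M$.

  We claim that the derivatives $v_u:=c_u'(0)$ exist. If
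  $0\in\supp M$, this holds because $h$ has a maximum at $0$. If $0$
  lies in a gap $(b,a)$ of $\supp M$, then $c_u$ is affine on $(b,a)$,
  because $V$ has full support given $U=u$. In both cases,
  $\PP(M=0)=0$ and $\{M<0\}=\{V<v_U\}$ almost surely. Thus,
  \[
    \tfrac12\bigl(\PP(V<v_1)-\PP(V<v_{-1})\bigr)
    =\E(U1_{\{M<0\}})=\E(M1_{\{M<0\}})<0,
  \]
  and $v_1<v_{-1}$.

  In the case of a gap, $M$ takes both signs given either value of
  $U$. As $|M|=1$ forces $U=M$, we get $-1<b<a<1$. Then $h(a)=h(b)=0$
  and $h''=2(v_1-v_{-1})<0$ on $(b,a)$, contrary to $h\leq0$. Hence,
  $0\in\supp M$. Finally, $\partial c_u(r)$ shrinks to $\{v_u\}$ as
  $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
  \emph{Step 1: the market.} Let $(U_i,V_i)$, $i=2,3$, be independent
  copies of the pair from Lemma~\ref{lem:two}, and let $\pi$ be the
  optimal value $\E(MP)$ there. Write $U'=(U_2,U_3)$, $V'=(V_2,V_3)$,
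  $M_i=\varrho(U_i,V_i)$, and $M'=(M_2,M_3)$.

  Take $\kappa\in C_c^\infty(\R^2)$ equal to $u_2u_3$ near each of the
  four points $\frac12(v_{u_2},v_{u_3})$, $u_i=\pm1$, and define the
  convex function
  \[
    \Omega(x,v'):=\sup_{p\in\R^2}\bigl(\ip p{v'}-|p|^2
    -x\kappa(p)\bigr).
  \]
  Choose $x_0>0$ such that $-I/2\leq x_0\nabla^2\kappa\leq I/2$. For
  $|x|\leq x_0$, the function $\Omega$ is smooth,
  $\nabla^2_{v'}\Omega\leq\frac23I$, and
  $\Omega=|v'|^2/4-xu_2u_3$ for $v'$ near $(v_{u_2},v_{u_3})$.

  For $\delta\in(0,1)$, let $V_1$ have, given $(U',V')$, the density
  \[
    Z(V')^{-1}\exp\bigl(-\tfrac12y^2-\Omega(\delta y,V')\bigr)
    1_{\{|\delta y|\leq x_0\}},\quad y\in\R.
  \]
  The normalizing factor satisfies $\nabla^2\log Z\geq-\frac23I$.
  Thus, the negative log-density of $(V_1,V')$ is the sum of
  $y^2/2+|v'|^2/6$ and a convex function. Let $(U_1,N')$ be a standard
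  Gaussian vector in $\R\times\R^2$ independent of $(U',V_1,V')$. For
  $\sigma\geq2$, the vectors
  \[
    U^\sigma:=(U_1,\sigma^2U'+N'),\qquad V^\sigma:=(V_1,V'/\sigma)
  \]
  are independent and satisfy (a) and (b). We prove (c) for small
  $\delta$ and large $\sigma$.

  \emph{Step 2: a signal on a small event.} For
  $\epsilon\in(0,1/3)$, let $A:=\{|M_2|,|M_3|\leq\epsilon\}$. On $A$,
  we draw a random sign $\zeta$ from $(U',M')$ and independent
  randomness, so that $(U',\zeta)$ has the conditional probabilities
  \[
    \tfrac18\bigl(1+M_2u_2+M_3u_3
    +(M_2M_3+(1-3\epsilon)\zeta)u_2u_3\bigr)
  \]
  given $M'$. On $A$, the sign $\zeta$ is symmetric given $M'$, we
  have $\E(U'|\zeta,M')=M'$, and $\zeta\ne U_2U_3$ with conditional
  probability $3\epsilon/2$.

  Let $N$ be the standard Gaussian variable obtained from $V_1$ by the
  conditional quantile transform given $V'$. It is independent of
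  $(U_1,U',V',\zeta)$. Put
  \[
    \tilde V:=N+\delta\zeta,\qquad
    e^2:=\E\bigl((V_1-\tilde V)^2|A\bigr).
  \]
  For small $\epsilon$, Lemma~\ref{lem:two} shows that, on $A$, the
  conditional law of $V_1$ is the Gaussian law with mean
  $\delta U_2U_3$ and variance $1$, truncated at $\pm x_0/\delta$.
  Hence, $\limsup_{\epsilon\to0}e$ is exponentially small in
  $1/\delta$. We fix $\delta$ and then $\epsilon$ such that
  \begin{equation}\label{eq:gap}
    2e<\Delta:=\tfrac14(2+\delta^2)-\tfrac12\sqrt{1+\delta^2}.
  \end{equation}
  This is possible because $\Delta\sim\delta^4/16$ as $\delta\to0$.

  \emph{Step 3: an upper bound on the profit.} Suppose that, along a
  sequence $\sigma\to\infty$, there are equilibria $(R,f)$ with
  $1$-Lipschitz $f$. Their expected profits are
  $\Pi_\sigma=\E\ip{U^\sigma}{f(R)}$. Let $r_1$ be a square-integrable
  random variable such that $\E(U'|r_1,M')=M'$ and $N'$ is independent
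  of $(r_1,U_1,U',V_1,V')$. The order $r=(r_1,\sigma^2M'+N')$ earns on
  average $2\sigma\pi$ on the last two stocks, because
  $\E(M'-U'|r)=0$. As $R$ maximizes the profit pointwise,
  \begin{equation}\label{eq:dev}
    \Pi_\sigma\geq2\sigma\pi+\E\bigl((r_1-U_1)(V_1-f_1(r))\bigr).
  \end{equation}
  The choice $r_1=U_1$ gives $\Pi_\sigma\geq2\sigma\pi$.

  Let $(M_1^\sigma,M^\sigma,P_1^\sigma,P^\sigma)$ be the conditional
  expectation of $(U_1,U',V_1,V')$ given $R$. Then
  \[
    \Pi_\sigma=\E(M_1^\sigma P_1^\sigma)
    +\sigma\E\ip{M^\sigma}{P^\sigma}+O(1/\sigma),\qquad
    \E\ip{M^\sigma}{P^\sigma}\leq2\pi.
  \]
  By~\ref{F3}, these plans converge along a subsequence to a plan
  $X=(M_1,M^\infty,P_1,P^\infty)$ for $(U_1,U',V_1,V')$. The bound
  $\Pi_\sigma\geq2\sigma\pi$ forces $\E\ip{M^\infty}{P^\infty}=2\pi$.
  Thus, $M^\infty=M'$ by Lemma~\ref{lem:two}, and
  \begin{equation}\label{eq:upper}
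    \limsup_{\sigma\to\infty}(\Pi_\sigma-2\sigma\pi)\leq\E(M_1P_1).
  \end{equation}
  The event $A$ is both $X$-measurable and $(U',V')$-measurable. For
  $\lambda>0$, Jensen's inequality gives
  \[
    4\lambda\E(M_1P_1|A)\leq\E\bigl((\lambda U_1+V_1)^2|A\bigr)
    =\lambda^2+\E(V_1^2|A).
  \]
  Optimizing over $\lambda$, we obtain
  \begin{equation}\label{eq:onA}
    \E(M_1P_1|A)\leq\tfrac12\bigl(\sqrt{1+\delta^2}+e\bigr).
  \end{equation}

  \emph{Step 4: a profitable deviation.} We take $N'$ independent of
  all other variables, including $X$, and use~\eqref{eq:dev} with
  \[
    r_1:=M_11_{A^c}+\tfrac12(U_1+\tilde V)1_A.
  \]
  By the martingale property, $A^c$ contributes $\E(M_1P_11_{A^c})$ to
  the expectation in~\eqref{eq:dev}.

  On $A$, we condition on $(M',N')$, which is independent of
  $(U_1,\tilde V)$. Then $f_1(r)=\phi(r_1)$ for a fixed $1$-Lipschitz
  function $\phi$. The trade $Q:=r_1-U_1=\frac12(\tilde V-U_1)$ has
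  mean zero and
  \[
    \E(Q|r_1)=\tfrac\delta2\tanh(\delta r_1).
  \]
  This conditional mean has the sign of $r_1$. Therefore,
  \[
    \E(Q\phi(r_1))=\E\bigl(Q(\phi(r_1)-\phi(0))\bigr)
    \leq\E(Qr_1)=\tfrac14\delta^2,
  \]
  while $\E(Q\tilde V)=\frac12(1+\delta^2)$ and $\E Q^2\leq1$.
  Replacing $\tilde V$ by $V_1$, we see that $A$ contributes at least
  $\PP(A)(\frac14(2+\delta^2)-e)$. By~\eqref{eq:dev}
  and~\eqref{eq:onA},
  \[
    \Pi_\sigma-2\sigma\pi\geq\E(M_1P_1)+\PP(A)(\Delta-2e).
  \]
  In view of~\eqref{eq:gap}, this contradicts~\eqref{eq:upper}.
\end{proof}

\appendix

\section{An integral inequality for minimizers}

\begin{Lemma}\label{lem:five}
  Let $\nu=e^{-W}dy$, where $W\in C^2(\R^d)$ has a bounded Hessian
  $K$. Let $F$ and $\Theta$ be smooth convex functions with bounded
  first and second derivatives, and let $\eta>0$. If $w$ minimizes
  \[
    \int\bigl(\tfrac12w^2+\tfrac\eta2|\nabla w|^2
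    +F(\nabla w)\bigr)d\nu
  \]
  over $H^1(\nu)$, then, for $\mathcal A:=\eta\nabla w+\nabla
  F(\nabla w)$,
  \[
    \int\bigl(\Theta(\nabla w)-\Theta(0)\bigr)d\nu
    \leq-\int\ip{\nabla\Theta(\nabla w)}{K\mathcal A}\,d\nu.
  \]
\end{Lemma}

\begin{proof}
  The Euler--Lagrange equation is
  $\operatorname{div}\mathcal A=\ip{\nabla W}{\mathcal A}+w$. Its
  right side is in $L^2_{\rm loc}$, and the matrix
  $B:=\eta I+\nabla^2F(\nabla w)$ is bounded and uniformly positive.
  Hence, $w\in H^2_{\rm loc}$ by difference
  quotients~\cite[Section~8.3.1]{Evans}. Differentiating the equation
  and writing $w_i=\partial_iw$, we obtain
  \begin{equation}\label{eq:diff}
    \int\bigl(\ip{B\nabla w_i}{\nabla\zeta}
    +(w_i+(K\mathcal A)_i)\zeta\bigr)d\nu=0
  \end{equation}
  for compactly supported $\zeta\in H^1(\nu)$. Take
  $\zeta=\chi^2w_i$, where the cutoff functions $\chi$ increase to $1$
  and satisfy $|\nabla\chi|\leq1$. Since $w_i$ and $K\mathcal A$ are
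  in $L^2(\nu)$, we get $\nabla w_i\in L^2(\nu)$.
  Thus,~\eqref{eq:diff} holds for all $\zeta\in H^1(\nu)$.

  We now take $\zeta=(\partial_i\Theta)(\nabla w)$ and sum over $i$.
  The first terms add up to
  \[
    \tr\bigl(\nabla^2\Theta(\nabla w)\,\nabla^2w\,B\,\nabla^2w\bigr)
    \geq0.
  \]
  It remains to use
  $\ip p{\nabla\Theta(p)}\geq\Theta(p)-\Theta(0)$.
\end{proof}

\end{document}
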